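# A Dichotomy for Discrete Barycenters on a Fixed Ground Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** In many applications of discrete barycenters, all measures live on one finite set $X$, such as a pixel grid or a list of locations, and only their masses differ. For evenly weighted data of this kind, exact barycenters are the solutions of linear programs whose size is polynomial in the number of measures. We determine the sets $X$ for which these programs are easier than general linear programs.

There are only two cases. If $X$ can be ordered so that any two steps between consecutive points have a nonnegative inner product, then a barycenter is found by sorting. For every other $X$, including the $2\times2$ grid and every acute triangle, each rational polytope is affinely isomorphic to the set of barycenters of some measures on $X$. If $X$ is rational, a polytope described by $N$ bits requires only $N^{1+o(1)}$ measures.

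From this we classify all ground sets with respect to uniqueness and integrality of barycenters, and all rational ground sets with respect to parallel complexity and the hardness of finding a sparsest barycenter.

## 1 Introduction

Wasserstein barycenters are used to average images, demand patterns and other data that can be represented as probability measures [1, 4]. Often the geometry of such data is the same in every observation. The firehouse example in [4] consists of eight measures on the same nine locations, and the handwritten digits in [8] are all recorded on one $16\times16$ grid.

Borgwardt and Patterson [8] showed that this kind of structure makes linear programs for exact barycenters much smaller. They also pointed to the resemblance of these programs to transportation problems, and suggested that it might allow parallel algorithms. This raises a question about the underlying set of locations: *which sets make the barycenter problem easier than general linear programming?* We answer this question for all finite sets in all dimensions.

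### 1.1 Barycenters on a Fixed Ground Set

Let $P_1,\dots,P_n$ be finitely supported probability measures on $\mathbb R^d$, and let $\lambda_1,\dots,\lambda_n>0$ have sum one. A *barycenter* is a probability measure on $\mathbb R^d$ that minimizes
$$\varphi(P)=\sum_{i=1}^n\lambda_iW_2(P,P_i)^2,$$
where $W_2$ is the quadratic Wasserstein distance. We write $\varphi^*$ for the minimum. The measures are *evenly weighted* if all $\lambda_i=1/n$. Each finite *ground set* $X\subset\mathbb R^d$ defines its own problem.

**Discrete Barycenter Problem on $X$**

**Input:** Probability measures $P_1,\dots,P_n$ with supports contained in $X$, weights $\lambda$

**Output:** A barycenter of $P_1,\dots,P_n$

The support of the barycenter is not restricted to $X$. We call a measure *$M$-integral* if all its masses are multiples of $1/M$. Throughout, constants may depend on $X$.

### 1.2 Chains

We call $X$ a *chain* if it has an ordering $x_1,\dots,x_{|X|}$ whose steps $e_j=x_{j+1}-x_j$ satisfy
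$$\langle e_j,e_l\rangle\ge0\qquad\text{for all }j,l.$$
It is a *strict chain* if it has such an ordering with all these inner products positive.

Finite subsets of a line or of a quarter circle are strict chains, and so is the vertex set of an obtuse triangle. A right triangle gives a chain that is not strict. An acute triangle does not give a chain, and neither does any set that contains the $2\times 2$ grid $\{0,1\}^2$.

### 1.3 Linear Programming for Discrete Barycenters

For a tuple $s=(s_1,\dots,s_n)\in X^n$, let $\bar s=\sum_i\lambda_is_i$ be its weighted mean, and let
$$c(s)=\sum_i\lambda_i\|s_i-\bar s\|^2=\sum_i\lambda_i\|s_i\|^2-\|\bar s\|^2.$$
We use the following program, under its name from [8].
$$\min\sum_{s}c(s)w(s)\quad\text{s.t.}\quad\sum_{s:\,s_i=x}w(s)=P_i(x)\ \ \forall i,\ \forall x\in X,\qquad w\ge0.\tag{general}$$

For evenly weighted measures there are at most $(n+1)^{|X|}$ different means, so the formulations in [4, 8] that are indexed by the means have polynomial size. More generally, Altschuler and Boix-Adserà gave a polynomial algorithm in every fixed dimension [2], and proved NP-hardness when the dimension grows [3].

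Several results separate barycenters from transportation problems. Lin et al. [18] showed that the constraint matrix of the fixed-support problem is not totally unimodular. Emami and Pass [13] found three $3$-integral measures in the plane without a $3$-integral barycenter. Finding a sparsest barycenter is NP-hard for three planar measures whose supports are part of the input [9]. To our knowledge, no classification of ground sets has been given, and no hardness result is known for a fixed one.

Outside of this area, De Loera and Onn [10] represented every rational polytope as a three-way transportation polytope. Reductions of linear or nearly linear size from general linear programs are known for local marginal polytopes [19] and two-commodity flows [12]. In those problems, the table or network is part of the input and can store the linear program. On a fixed ground set, the program has to be stored in an unordered list of mass vectors.

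### 1.4 Contributions and Outline

Our main result is that every ground set that is not a chain can express all of linear programming. Consider a polytope
$$Q=\{y\in\mathbb R^k: Ay=b,\ y\ge0\},$$
possibly empty, where $A$ and $b$ are integral and $A$ has no zero row or column. Every rational polytope has this form up to an affine isomorphism. Let $N$ be the total bit length of the nonzero entries of $A$. Let $U$ be a given integer with $|A_{ij}|,|b_i|\le U$ and $y_j<U$ for all $y\in Q$.

**Theorem 1.** *Let $X\subset\mathbb R^d$ be finite and not a chain. For every $Q$ there are $n\le N^{3+o(1)}$ evenly weighted measures on $X$, an integer $M\le (NU)^{O(1)}$, points $\bar x_1,\dots,\bar x_k\in\mathbb R^d$ and a number $\varphi_0$ with the following properties.*

1. *Each measure is $M$-integral and has at most two support points.*
2. *We have $\varphi^*\ge\varphi_0$, with equality if and only if $Q\neq\emptyset$.*
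3. *If $Q\ne\emptyset$, then $P\mapsto (MP(\bar x_1),\dots,MP(\bar x_k))$ is a bijection from the set of barycenters to $Q$. The $M$-integral barycenters correspond to the integer points of $Q$.*

*If $X\subset\mathbb Q^d$, then one can take $n\le N\cdot2^{O(\sqrt{\log N})}$, and the construction uses $N\cdot2^{O(\sqrt{\log N})}$ arithmetic operations on numbers of $O(\log (NU))$ bits.*

In **Section 2**, we show that sorting solves the problem on a chain, and that every other ground set contains one of two small obstructions. We also show how many two-point measures act as a single measure on a line.

In **Section 3**, we represent $Q$ by nonnegative weights on the triangles of a graph, and we encode these triangles as triples of small integers with sum zero.

In **Section 4**, we prove Theorem 1 by using an obstruction to penalize all other triples.

In **Section 5**, we derive the classification in Table 1.

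| Ground set | Barycenter always unique | $M$-integral input has an $M$-integral barycenter | Deciding $\varphi^*\le\varphi_0$ | Finding a sparsest barycenter |
|---|---|---|---|---|
| strict chain | yes | always | in NC | polynomial |
| other chain | no | always | in NC | NP-hard |
| not a chain | no | not always; NP-hard to decide | P-complete | NP-hard |

**Table 1.** The classification. Complexity statements refer to rational $X$ and evenly weighted measures.

## 2 The Geometry of the Ground Set

### 2.1 Optimality Conditions

Take two tuples $s,s'$ and an index set $I$. Put $v=\sum_{i\in I}\lambda_i(s_i'-s_i)$ and $v'=\sum_{i\notin I}\lambda_i(s'_i-s_i)$. Exchanging the entries in $I$ gives two tuples with means $\bar s+v$ and $\bar s+v'$. This preserves the marginals and changes the sum of the two costs by
$$\|\bar s\|^2+\|\bar s+v+v'\|^2-\|\bar s+v\|^2-\|\bar s+v'\|^2=2\langle v,v'\rangle.\tag{1}$$
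If an optimal solution of LP (general) uses both tuples, this change is nonnegative. The choice $I=\{i\}$ then gives
$$\langle s'_i-s_i,\ \bar s'-\bar s\rangle>0\qquad\text{whenever }s_i\ne s_i'.\tag{2}$$
We recall a known consequence [1, 4].

**Proposition 1.** *LP (general) has value $\varphi^*$. Mapping $w$ to the distribution of $\bar s$ is a bijection from its optimal solutions to the barycenters. Distinct tuples used by optimal solutions have distinct means.*

*Proof.* The distribution of $\bar s$ under a feasible $w$ has $\varphi$-value at most the cost of $w$. Conversely, given $P$, glue optimal transport plans from $P$ to the $P_i$. This gives a random point $Y\sim P$ and a random tuple $s$ with
$$\varphi(P)=\mathbb E\,c(s)+\mathbb E\|Y-\bar s\|^2.$$
Hence the optimal values agree, and the barycenters are exactly the images of the optimal solutions. The average of two optimal solutions is optimal, so (2) gives the last claim, which implies injectivity. $\square$

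### 2.2 Chains: The North-West Corner Rule

Order $X$ as a chain and let $F_i^{-1}$ be the quantile function of $P_i$ in this order. The *north-west corner solution* is the distribution of $(F_1^{-1}(\theta),\dots,F_n^{-1}(\theta))$ for $\theta$ uniform in $(0,1)$. It is the only feasible $w$ whose support is totally ordered in the componentwise order. It is computed by sorting the at most $n|X|$ cumulative masses, and it is $M$-integral if the input is.

The next statement is an instance of the classical theory of Monge costs [6].

**Proposition 2.** *On a chain, the north-west corner solution is optimal for all measures and weights. On a strict chain, it is the only optimal solution.*

*Proof.* Suppose that an optimal $w$ uses incomparable tuples $s,s'$, and let $I=\{i:s_i'>s_i\}$. Then $v$ and $-v'$ are nontrivial nonnegative combinations of the steps $e_j$. On a strict chain, (1) is negative, which is a contradiction.

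On any chain, (1) is nonpositive, so moving a small mass to the exchanged tuples preserves optimality. The same calculation, applied to the ranks in $X$, shows that this move strictly increases $\sum_s w(s)\big(\sum_i\operatorname{rank}(s_i)\big)^2$. An optimal solution that maximizes this sum therefore has totally ordered support. $\square$

### 2.3 Two Obstructions

A *difference* of $X$ is a vector $x-x'$ with distinct $x,x'\in X$. For differences $u_1,\dots,u_m$, write $g_{tt'}=\langle u_t,u_{t'}\rangle$. They form an *obstruction* in the following two cases.

- **Type 3:** $m=3$ and $g_{12}g_{13}g_{23}<0$.
- **Type 4:** $m=4$, $g_{12}=g_{34}=0$ and $g_{13}g_{14}g_{23}g_{24}<0$.

The sides of an acute triangle are of type 3. The differences $(1,0),(0,1),(1,1),(1,-1)$ of the $2\times2$ grid are of type 4.

**Lemma 1.** *A finite set is a chain if and only if it has no obstruction.*

*Proof.* In a chain, each difference is a sum of steps up to sign. Signs do not affect the two products above, so there is no obstruction.

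Now suppose that $|X|\ge2$ and that there is no obstruction. Choose $x^-,x^+\in X$ at maximal distance and put $D=x^+-x^-$. We claim that no difference is orthogonal to $D$.

Suppose that $v=x-x'$ is. Since $\langle v,x-x^-\rangle-\langle v,x'-x^-\rangle=\|v\|^2$, we may name the two points so that $\langle v,x-x^-\rangle\neq0$. The vectors $u=x-x^-$ and $u'=x^+-x$ satisfy $\langle v,u\rangle=-\langle v,u'\rangle\ne0$, so both are differences. From $\|D-u\|\le\|D\|$ we get $\langle D,u\rangle>0$, and likewise $\langle D,u'\rangle>0$. There are three cases.

- If $\langle u,u'\rangle>0$, then $(u,u',v)$ is of type 3.
- If $\langle u,u'\rangle<0$, then $(u,u',D)$ is of type 3.
- If $\langle u,u'\rangle=0$, then $(u,u',D,v)$ is of type 4.

This proves the claim. Order $X$ by $\langle D,\cdot\rangle$. Every step has a positive inner product with $D$, so two steps with a negative inner product would form an obstruction of type 3 with $D$. Thus $X$ is a chain. $\square$

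### 2.4 Merging Two-Point Measures

Let $u_t=x_t^+-x_t^-$, $t=1,\dots,m$, be differences of $X$, and let $\mu_1,\dots,\mu_m$ be probability measures on $\{-K,\dots,K\}$. For $-K<l\le K$, define $P_{tl}$ to have mass $\mu_t(\{l,\dots,K\})$ at $x_t^+$ and its remaining mass at $x_t^-$. Weight these $n=2mK$ measures evenly, and put $x^0=\frac1{2m}\sum_t(x_t^++x_t^-)$.

**Lemma 2.** *The barycenters of the $P_{tl}$ are in bijection with the couplings $J=(J_1,\dots,J_m)$ of $\mu_1,\dots,\mu_m$ that minimize*
$$-\frac1{n^2}\,\mathbb E\Big\|\sum_tJ_tu_t\Big\|^2.\tag{3}$$
*The barycenter is the distribution of $x^0+\frac1n\sum_tJ_tu_t$, and distinct values of $J$ used by minimizers give distinct points. The minimum of (3) differs from $\varphi^*$ by an explicit constant determined by the marginals.*

*Proof.* Let $w$ be optimal for LP (general), and let $l<l'$. Suppose that $w$ uses a tuple $s$ with $s_{tl}=x_t^-$ and $s_{tl'}=x_t^+$. Since $P_{tl}(x_t^+)\ge P_{tl'}(x_t^+)$, it also uses a tuple $s'$ with $s'_{tl}=x_t^+$ and $s'_{tl'}=x_t^-$. By (2), both $u_t$ and $-u_t$ have a positive inner product with $\bar s'-\bar s$, which is impossible.

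So every tuple used by $w$ has thresholds $J_t\in\{-K,\dots,K\}$ such that $s_{tl}=x_t^+$ exactly when $l\le J_t$. A distribution on such tuples is feasible if and only if $J_t\sim\mu_t$ for all $t$. For these tuples $\bar s=x^0+\frac1n\sum_tJ_tu_t$, so the cost equals (3) plus
$$\frac1n\sum_{t,l}\mathbb E\|s_{tl}\|^2-\|x^0\|^2-\frac2n\sum_t\langle x^0,u_t\rangle\,\mathbb EJ_t.$$
Proposition 1 completes the proof. $\square$

The number of measures is proportional to the range $K$. We therefore have to encode $Q$ with integers of almost linear size.

## 3 Linear Programs as Sums of Three Integers

### 3.1 Simple Systems

Call the system $Ay=b$ *simple* if all entries of $A$ lie in $\{0,\pm1\}$ and each row and column has between one and three nonzero entries. We use a standard normalization; compare [10, 12].

Write $A=A^+-A^-$, where $A^\pm$ are the positive and negative parts. Compute each term $|A_{ij}|y_j$ by doubling and adding, and then sum the terms in each row of $A^+y$ and $A^-y$. This takes $O(N)$ additions. Introduce a variable and an equation for each addition, and impose $(A^+y)_i-(A^-y)_i=b_i$ on the results. Finally, give each occurrence of a variable its own copy, and link consecutive copies by equations $y'-y''=0$.

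The new system is simple and has $O(N)$ rows and columns. Its variables are nonnegative integer combinations of the original ones, with values at most $NU^2$ on $Q$. Projection to one copy of each original variable is a bijection on nonnegative solutions and on nonnegative integer solutions. After enlarging $U$, we may thus assume that the system is simple.

### 3.2 Weights on Triangles

We build a tripartite graph $G$ with vertex classes $V_1,V_2,V_3$ by gluing octahedra. Gluing triangulated surfaces is a classical device for triangle partition problems [16].

For a function $\pi$ on the triangles of a graph, the *edge sum* at an edge is the sum of $\pi$ over the triangles containing it. The eight triangles of an octahedron $K_{2,2,2}$ can be given signs $\pm1$ so that triangles with a common edge have opposite signs. This *sign function* has all edge sums zero, and it gives opposite signs to vertex-disjoint triangles.

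**The skeleton.** Let $H$ have one node $j$ for each column of $A$, and two nodes $(i,\sigma)$, $\sigma=\pm1$, for each row. For each $A_{ij}\neq0$ and each $\sigma$, add a directed path from $j$ to $(i,\sigma)$. These paths are internally disjoint, and their positive lengths will be chosen in Section 3.3. For any lengths, $H$ has no parallel edges and no triangles.

**The blocks.** Replace each node $j$ by an octahedron with sign function $o_j$, and each other node by a single triangle. These *blocks* are vertex-disjoint. To the path from $j$ to $(i,\sigma)$, assign a triangle of sign $\sigma A_{ij}$ in block $j$, called its *port*. Different paths receive different ports. At most three triangles of each sign are needed, so we can also choose a positive triangle $T_j$ of block $j$ that is not a port.

**The connections.** Each arc $f$ of $H$ now has a tail triangle and a head triangle, where the tail of the first arc of a path is its port. Add the six *connecting edges* that complete these two triangles to an octahedron. Let $o_f$ be its sign function, with value $-1$ on the tail and $+1$ on the head. Call its other six triangles *side triangles*.

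The set $\mathcal T$ of triangles of $G$ consists of the block triangles and the side triangles. Indeed, a triangle cannot meet three blocks, since $H$ has no triangle. If it meets two blocks, then it has two connecting edges of the unique arc between them, and it lies in the octahedron of that arc. We extend $o_j$ and $o_f$ by zero to $\mathcal T$.

Define $\pi^0:\mathcal T\to\mathbb Z$ as follows.

- $\pi^0=0$ on the ports, on the blocks of internal path nodes, and on the $T_j$.
- $\pi^0=-\sigma b_i$ on the block of $(i,\sigma)$.
- $\pi^0=U$ on all remaining triangles, which we call *padding triangles*.

Let $\nu$ be the vector of edge sums of $\pi^0$. Each edge of the block of $(i,\sigma)$ lies in a side triangle, and $U\ge|b_i|$, so $\nu\ge0$. Put
$$\Pi=\{\pi\in\mathbb R_{\ge0}^{\mathcal T}:\ \pi\text{ has edge sums }\nu\}.$$

**Lemma 3.** *The map $\pi\mapsto y=(\pi(T_j))_j$ is a bijection from $\Pi$ to $Q$. Each padding triangle has a value of the form $U\pm y_j\in(0,2U)$. All triangles other than these and the $T_j$ have value zero.*

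*Proof.* We first show that a function with zero edge sums is a combination of the $o_j$ and $o_f$. Each connecting edge of $f$ lies in exactly two triangles, and these edges link the six side triangles of $f$ in a cycle. So the function agrees with a multiple of $o_f$ on these triangles. After subtracting all these multiples, it is supported on the disjoint blocks. It then vanishes on each single-triangle block and is a multiple of $o_j$ on block $j$.

Hence each $\pi\in\Pi$ has the form
$$\pi=\pi^0+\sum_jy_jo_j+\sum_f\eta_fo_f,\qquad y_j=\pi(T_j)\ge0.\tag{4}$$
Fix $(i,\sigma)$. Sum $\pi$ over its block and over the ports and internal blocks of all paths into it. The $\eta_f$ cancel, and the sum equals
$$\sigma\Big(\sum_jA_{ij}y_j-b_i\Big).\tag{5}$$
This is nonnegative for both signs, so $Ay=b$ and all summands vanish. In turn, this forces $\eta_f=\sigma A_{ij}y_j$ along the path from $j$ to $(i,\sigma)$. Thus $y$ determines $\pi$, with the stated values.

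Conversely, for any $y\in Q$, these choices of $\eta_f$ make (4) nonnegative, because $0\le y_j<U$. $\square$

### 3.3 Small Integer Labels

A *placement* of $H$ assigns to each node a position in $\{0,\dots,W-1\}^r$ so that adjacent nodes are at Euclidean distance at most one. Its *load* $\Gamma$ is the largest number of nodes in one position.

**Lemma 4.** *The path lengths can be chosen so that $H$ has a placement with $r=O(\sqrt{\log N})$, $W=2^r$, $W^r\le N2^{O(r)}$ and $\Gamma=O(r^2W)$.*

*Proof.* Let $r\ge1$ be minimal such that $2^{r^2}$ is at least the total number of rows and columns. Give the rows and columns distinct positions, with $(i,+1)$ and $(i,-1)$ sharing the position of row $i$. The nonzero entries of $A$ form a bipartite graph of maximum degree at most three. Split it greedily into five matchings, and extend each matching to a permutation of the positions.

We use the routing theorem of Beneš [7]: each permutation of $\{0,1\}^q$ is a product of $2q-1$ permutations that each change only one fixed bit. The usual recursive construction finds these factors in $O(q2^q)$ operations.

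Apply this with $q=r^2$ to the binary expansions of the positions, with a token starting at each position. In each of the $2q-1$ stages, let each token walk to its next position in unit steps. All moves in a stage are parallel to one axis, so each position is visited by at most $W$ tokens in that stage.

For $A_{ij}\ne0$, let both paths from $j$ to $(i,\pm1)$ follow the walk of the corresponding token, with one arc per step. Then $\Gamma\le2+10(2r^2-1)W$. $\square$

Let $E_1,E_2,E_3$ be the sets of edges of $G$ between $V_1$ and $V_2$, between $V_1$ and $V_3$, and between $V_2$ and $V_3$, respectively. The next lemma excludes unwanted zero sums through a squared norm, as in the constructions of Behrend [5] and Ruzsa and Szemerédi [20]. Its third property is needed only for obstructions of type 4.

**Lemma 5.** *Fix $\kappa>0$. Given a placement, there are integer labels $z(e)$ on the edges of $G$, of absolute value at most $R=W^{r+2}\Gamma^32^{O(r)}$, with the following properties.*

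1. *The labels within each $E_t$ are distinct.*
2. *Edges $e_t\in E_t$ satisfy $z(e_1)+z(e_2)+z(e_3)=0$ if and only if they form a triangle.*
3. *The numbers $z(e_1)-\kappa z(e_2)$ for distinct triangles $(e_1,e_2,e_3)$ differ by at least one.*

*Proof.* Let $p(v)$ be the position of the block of a vertex $v$. Choose colors $\chi(v)\in\{1,\dots,C\}$, with $C=6\Gamma4^r$, that record $p(v)$ modulo 4 and distinguish the vertices in the same position. Then:

($*$) *Vertices of equal color whose positions are at distance at most three are equal.*

Put $\tau(v)=(\|p(v)\|^2,p(v))$. For $v_t\in V_t$, we first define vector labels with coordinates numbered $0,\dots,r+3$:
$$\begin{aligned}
\ell(v_1v_2)&=\big(\tau(v_1),\ \chi(v_1),\ -\chi(v_2),\ 0\big),\\
\ell(v_1v_3)&=\big(-\tau(v_1)-\tau(v_3),\ -\chi(v_1),\ 0,\ \chi(v_3)\big),\\
\ell(v_2v_3)&=\big(\tau(v_3),\ 0,\ \chi(v_2),\ -\chi(v_3)\big).
\end{aligned}$$

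*Property 1.* Within one class, a label determines the colors of both endpoints, as well as a point within distance one of both positions. By ($*$), it determines the edge.

*Property 2.* The labels of a triangle sum to zero. Conversely, suppose that the labels of $v_1v_2$, $v_1'v_3'$ and $v_2'v_3$ sum to zero. Then $\chi(v_t)=\chi(v_t')$ for all $t$, and $\tau(v_1)+\tau(v_3)=\tau(v_1')+\tau(v_3')$. The parallelogram law gives
$$\|p(v_1)-p(v_3)\|=\|p(v_1')-p(v_3')\|\le1.$$
So these four positions lie within distance $1/2$ of a common midpoint, and $\|p(v_2)-p(v_2')\|\le3$. By ($*$), we have $v_t=v_t'$ for all $t$.

*Property 3.* For a triangle $v_1v_2v_3$,
$$\ell(v_1v_2)-\kappa\ell(v_1v_3)=\big((1+\kappa)\tau(v_1)+\kappa\tau(v_3),\ (1+\kappa)\chi(v_1),\ -\chi(v_2),\ -\kappa\chi(v_3)\big).$$
For $1\le l\le r$, coordinate $l$ equals $(1+2\kappa)p_l(v_1)$ plus one of $0,\pm\kappa$. Consider the difference of these vectors for two triangles, and put $\kappa_0=\min(1,\kappa)$. If the values $p_l(v_1)$ differ, coordinate $l$ of the difference has absolute value at least one. Otherwise it is an integer multiple of $\kappa$.

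Together with the color coordinates, this shows that every coordinate $l\ge1$ is zero or has absolute value at least $\kappa_0$. If all of them vanish, the triangles have the same $p(v_1)$ and the same colors, so they are equal by ($*$).

*Passing to integers.* Coordinate $l$ of every label is bounded in absolute value by $B_l$, where
$$B_0=2rW^2,\qquad B_1=\dots=B_r=2W,\qquad B_{r+1}=B_{r+2}=B_{r+3}=C.$$
Set $\beta=\lceil4(3+2\kappa)/\kappa_0\rceil$, $\omega_0=1$ and $\omega_{l+1}=\beta B_l\omega_l$. Define $z(e)=\sum_{l=0}^{r+3}\omega_l\ell_l(e)$.

Suppose that a vector $\xi$ satisfies $|\xi_j|\le(3+2\kappa)B_j$ for all $j$, and that its last nonzero entry $\xi_l$ has $|\xi_l|\ge\kappa_0$. Then
$$\Big|\sum_j\omega_j\xi_j\Big|\ge\kappa_0\omega_l-\frac{\kappa_0}4\sum_{j=1}^{l}\omega_j\ge\frac{\kappa_0\omega_l}2.$$
This is positive, and it is at least one if $l\ge1$. Applying it to the differences and sums above proves all three properties for $z$. Finally, $|z(e)|\le\omega_{r+4}=W^{r+2}\Gamma^32^{O(r)}$. $\square$

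With the placement of Lemma 4, we obtain $R\le N\cdot2^{O(\sqrt{\log N})}$. The same bound holds for the size of $G$.

## 4 Universality

We now prove Theorem 1. Fix an obstruction $u_1,\dots,u_m$ from Lemma 1. For type 4, put
$$\kappa=-\frac{g_{13}g_{24}}{g_{14}g_{23}}>0,$$
and for type 3, put $\kappa=1$. Apply Section 3 with this $\kappa$.

The mechanism is easiest to see on the $2\times2$ grid, where
$$-\|z_1u_1+z_2u_2-z_3u_3+z_4u_4\|^2=(z_1+z_2+z_3)^2+(z_4-z_1+z_2)^2-3\sum_tz_t^2.$$
The expectation of the last sum is fixed by the marginals. So the barycenter problem tests whether a coupling can satisfy two linear equations. This is a fractional version of discrete tomography [14]. With only the first equation, it is the joint mixability problem [21]. A related link between barycenters and projections is studied in [11].

### 4.1 The Marginals

Define nonzero scaling factors by
$$\rho=(g_{23},\,g_{13},\,g_{12})\ \text{ for type 3},\qquad\rho=\Big(1,\ \frac{g_{13}}{g_{23}},\ -\frac{\kappa}{g_{13}},\ \frac1{g_{14}}\Big)\ \text{ for type 4}.$$
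Let $\rho'_t$ and $\kappa'$ be the multiples of $1/\Lambda$ nearest to $\rho_t$ and $\kappa$, where the integer $\Lambda$ is chosen as follows. If $X$ is rational, $\Lambda$ is a common denominator of these numbers, so it is constant and no rounding occurs. Otherwise, $\Lambda$ is a sufficiently large constant multiple of $R$. In both cases $\rho'_t\ne0$ and $|\kappa-\kappa'|\le\min(\kappa/2,\,1/(4R))$.

Put
$$h_1(z)=z_1+z_2+z_3,\qquad h_2(z)=z_4-z_1+\kappa'z_2.$$
Let $h=h_1$ for type 3 and $h=(h_1,h_2)$ for type 4.

Represent a triangle $T=(e_1,e_2,e_3)$ by the point $z^T\in\mathbb R^m$ with $z_t^T=z(e_t)$ for $t\le3$ and, for type 4, $z_4^T=z_1^T-\kappa'z_2^T$. Give $z^T$ the signed mass $\pi^0(T)$. For type 4, also place the mass $2U-\pi^0(T)$ at $z^T+a$, where
$$a=L\cdot(\kappa',\,1,\,-1-\kappa',\,0),\qquad L=\lceil(4+3/\kappa')R\rceil.$$
Note that $h(a)=0$.

Let $Z^0$ be the set of all these points, let $Z_t$ be its projection to coordinate $t$, and put $Z=Z_1\times\dots\times Z_m$. All coordinates are multiples of $1/\Lambda$ and have absolute value $O(R)$. Let $\nu_t$ be the $t$-th marginal of the signed masses. The $\nu_t$ are integral, and they are nonnegative because $\nu\ge0$ and $\pi^0\le U$. They have a common total $M$ with $0<M\le2U|\mathcal T|$.

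**Lemma 6.** *We have $h=0$ on $Z^0$ and $\|h\|\ge1/2$ on $Z\setminus Z^0$. Restriction to the points $z^T$ is a bijection from the nonnegative functions on $Z^0$ with marginals $\nu_1,\dots,\nu_m$ to $\Pi$. For type 4, the function corresponding to $\pi$ has value $2U-\pi(T)>0$ at $z^T+a$.*

*Proof.* For type 3, this follows from the first two parts of Lemma 5.

Consider type 4. By the third part of Lemma 5 and the choice of $\kappa'$, the numbers $z_4^T$ are at least $1/2$ apart. Let $z\in Z$ satisfy $\|h(z)\|<1/2$. For $t\le3$, write $z_t=z(e_t)+\epsilon_ta_t$ with $e_t\in E_t$ and $\epsilon_t\in\{0,1\}$. This representation is unique, because $|a_t|>2R$.

The number $h_2(z)$ differs from $L\kappa'(\epsilon_2-\epsilon_1)$ by at most $2(1+\kappa')R$, while $L\kappa'\ge(3+4\kappa')R$. Hence $\epsilon_1=\epsilon_2$. Next, $h_1(z)$ differs from $L(1+\kappa')(\epsilon_1-\epsilon_3)$ by at most $3R$, while $L\ge4R$. Hence $\epsilon_1=\epsilon_3$.

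Now $h_1(z)=z(e_1)+z(e_2)+z(e_3)$ is an integer, so it vanishes, and the three edges form a triangle $T$. Finally, $h_2(z)=z_4-z_4^T$ forces $z_4=z_4^T$. Thus $z\in\{z^T,z^T+a\}$.

For a function on $Z^0$, the first three marginal conditions at the unshifted labels say that its restriction $\pi$ has edge sums $\nu$. The fourth says that the values at $z^T$ and $z^T+a$ sum to $2U$. These conditions imply those at the shifted labels. By Lemma 3, $2U-\pi(T)>0$ for all $\pi\in\Pi$. $\square$

### 4.2 The Cost

**Lemma 7.** *There are numbers $\alpha_t$ and a constant $c_0>0$ such that*
$$F(z)=-\Big\|\sum_t\rho'_tz_tu_t\Big\|^2+\sum_t\alpha_tz_t^2$$
*vanishes on $Z^0$ and is at least $c_0$ on $Z\setminus Z^0$.*

*Proof.* Put $q=-g_{12}g_{13}g_{23}\,h_1^2$ for type 3 and $q=\kappa'h_1^2+h_2^2$ for type 4. In both cases $q\ge c_1\|h\|^2$ for a constant $c_1>0$.

Suppose first that no rounding occurs. Then $q$ has the same mixed terms as $-\|\sum_t\rho_tz_tu_t\|^2$. For type 3, both forms have the mixed terms
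$$-2g_{12}g_{13}g_{23}(z_1z_2+z_1z_3+z_2z_3).$$
For type 4, both have
$$2\kappa z_1z_3+2\kappa z_2z_3-2z_1z_4+2\kappa z_2z_4.$$
So we can choose the $\alpha_t$ with $F=q$, and Lemma 6 gives the claim.

With rounding, the mixed coefficients of the two forms differ by $O(1/\Lambda)$. Each mixed product is a linear combination of squares $z_t^2$ and products $h_i(z)z_t$, with bounded coefficients. To see this, substitute $z_4=h_2+z_1-\kappa'z_2$, and use
$$2z_1z_2=z_3^2-z_1^2-z_2^2+h_1(z)\,(z_1+z_2-z_3)$$
and its two symmetric versions.

Thus the $\alpha_t$ can be chosen so that $|F-q|\le c_2R\|h\|/\Lambda$ on $Z$, for a constant $c_2$. In particular, $F=0$ on $Z^0$. If $\Lambda\ge4c_2R/c_1$ and $\|h\|\ge1/2$, then
$$F\ge\|h\|\,(c_1\|h\|-c_1/4)\ge c_1/8.\qquad\square$$

### 4.3 Proof of Theorem 1

The map $z_t\mapsto J_t=\Lambda^2\rho'_tz_t$ sends $Z_t$ injectively to integers of absolute value at most $K=O(\Lambda^2R)$. Let $\mu_t$ be the image of $\nu_t/M$, and take the $n=2mK$ measures of Lemma 2. They satisfy part 1. We have $n=O(R)$ for rational $X$, and $n=O(R^3)$ in general.

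By Lemmas 2 and 7, a coupling of the $\mu_t$ has cost
$$\varphi_0+\frac{\Lambda^4}{n^2}\,\mathbb E\,F(z),\tag{6}$$
where $\varphi_0$ is an explicit expression in the first two moments of the marginals. So $\varphi^*\ge\varphi_0$, with equality exactly when some coupling is supported on $Z^0$. By Lemmas 3 and 6, this means $Q\ne\emptyset$, which proves part 2. In that case, the optimal couplings are precisely those supported on $Z^0$, and after scaling by $M$ they correspond to the points of $Q$.

Distinct points of $Z^0$ give distinct means $x^0+\frac1n\sum_tJ_tu_t$. Indeed, by Lemma 7 the uniform distribution on $Z^0$ is optimal for its own marginals, so Lemma 2 applies to it. Let $\bar x_j$ be the mean that belongs to $z^{T_j}$. The barycenter $P$ corresponding to $y$ then satisfies $MP(\bar x_j)=y_j$. All other values of $MP$ are affine functions of $y$ with integer coefficients, by Lemmas 3 and 6. This proves part 3.

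For rational $X$, the routing, the graph, the labels and the cumulative masses in Lemma 2 each take $N\cdot2^{O(\sqrt{\log N})}$ operations. All numerators and denominators are polynomial in $N$ and $U$. $\square$

### 4.4 Approximate Solutions

The reduction loses only a polynomial factor in accuracy.

**Lemma 8.** *For the measures constructed above, $\varphi^*\le\varphi_0+\varepsilon$ implies that some $y\ge0$ satisfies $\|Ay-b\|_\infty\le\varepsilon\,(NU)^{O(1)}$.*

*Proof.* By (6), an optimal coupling has mass $O(n^2\varepsilon)$ outside of $Z^0$. Multiply it by $M$ and restrict it to the points $z^T$. This gives $\pi\ge0$ whose edge sums are within $\delta=O(Mn^2\varepsilon)$ of $\nu$.

On the six side triangles of an arc $f$, the function $\pi-\pi^0$ is within $O(\delta)$ of a multiple of $o_f$. Subtract these multiples. Each block edge lies in at most three side triangles, so the remaining function, restricted to any block, has edge sums $O(\delta)$. Hence (4) holds up to an entrywise error $O(\delta)$, with $y_j=\pi(T_j)\ge0$.

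The sum leading to (5) now shows that each equation of the simple system is violated by at most $\delta'=O(|\mathcal T|\delta)$. It remains to undo Section 3.1. Copies of one variable differ by $O(N\delta')$, and the error in each of the $O(N)$ additions enters an original row with a factor of at most $U$. $\square$

## 5 Classification of Ground Sets

We begin with the properties that do not depend on a model of computation.

**Theorem 2.** *Let $X\subset\mathbb R^d$ be finite.*

1. *Every input on $X$ has a unique barycenter if and only if $X$ is a strict chain.*
2. *Every $M$-integral input on $X$ has an $M$-integral barycenter, for all $M$, if and only if $X$ is a chain.*

*Both statements remain true if only evenly weighted inputs are considered.*

*Proof.* Sufficiency follows from Proposition 2. If $X$ is not a chain, apply Theorem 1 to a segment and to the point $\{y:2y=1\}$, respectively. If $X$ is a chain but not a strict one, it has two orthogonal steps $u_1,u_2$. For these differences, (3) is the same for all couplings of $\mu_1$ and $\mu_2$, so each coupling gives a barycenter. $\square$

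**Theorem 3.** *Let $X\subset\mathbb Q^d$ be finite, and consider evenly weighted measures on $X$ with rational masses.*

1. *Deciding whether $\varphi^*\le\varphi_0$ for a given rational $\varphi_0$ is in NC if $X$ is a chain. Otherwise it is P-complete under logspace reductions, even if the masses have a polynomially bounded common denominator.*
2. *If $X$ is not a chain, it is NP-hard to decide whether an $M$-integral input has an $M$-integral barycenter.*
3. *A barycenter with the fewest support points can be found in polynomial time if $X$ is a strict chain. For all other $X$, this is NP-hard.*

*Proof.* (1) The north-west corner solution and its cost are obtained by iterated sums, sorting and rational arithmetic, all of which are in NC. For any $X$, the problem is in P by the programs in [4, 8].

For hardness, we reduce from the circuit value problem [17] for NAND gates. Fix the input variables, require the output to be one, and describe a gate with inputs $y',y''$ and value $y$ by
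$$y\le1,\qquad y\ge1-y',\qquad y\ge1-y'',\qquad y\le2-y'-y''.$$
These inequalities force the correct values. With slack variables, they define a polytope $Q$ with constant $U$ that is nonempty exactly when the circuit accepts.

Apply the construction, but replace Lemma 4 by the trivial placement: every path is a single arc, and $r=W=1$. Then $\Gamma=O(N)$ and $R=O(N^3)$. Every remaining step consists of counting, arithmetic and summation on numbers with $O(\log N)$ bits, so it runs in logarithmic space.

(2) Exact cover of $3q$ elements by 3-sets is NP-complete even if each element lies in exactly three sets [15]. The incidence system $Ay=\mathbf 1$ is simple, so it needs no normalization. Its polytope $Q$ contains $\frac13\mathbf 1$, and the integer points of $Q$ are the exact covers. Apply part 3 of Theorem 1 with $U=2$.

(3) On a strict chain, the barycenter is unique. If $X$ is not a chain, use the instance from (2). By Lemmas 3 and 6, the barycenter corresponding to $y$ has $|\operatorname{supp}(y)|$ support points, plus a known number that does not depend on $y$. Each $y\in Q$ satisfies $y\le\mathbf 1$ and $\sum_jy_j=q$. So $|\operatorname{supp}(y)|\ge q$, with equality exactly for the exact covers.

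Finally, let $X$ be a chain with orthogonal steps $u_1,u_2$. Given a Partition instance $a_1,\dots,a_K>0$, let $\mu_1(j)$ be proportional to $a_j$, and let $\mu_2(0)=\mu_2(1)=\frac12$. The barycenters in Lemma 2 correspond to all couplings of $\mu_1$ and $\mu_2$. A coupling with at most $K$ support points exists exactly when the $a_j$ can be split into two parts of equal sum. $\square$

The almost linear size of the reduction has two further consequences. The first follows directly from Theorem 1 and Lemma 8.

**Corollary 1.** *Let $X$ be rational and not a chain, and let $\gamma\ge1$. Suppose that $\varphi^*$ can be approximated to additive error $\varepsilon$ in time $n^{\gamma}\operatorname{polylog}(nM/\varepsilon)$ for $n$ evenly weighted, $M$-integral measures on $X$. Then, in time $N^{\gamma+o(1)}\operatorname{polylog}(U/\varepsilon)$, one can distinguish systems with $Q\neq\emptyset$ from systems with $\|Ay-b\|_\infty>\varepsilon$ for all $y\ge0$.*

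**Corollary 2.** *Let $X$ be rational and not a chain. For infinitely many $n$, there are $n$ evenly weighted, $M$-integral measures on $X$, with $M\le n^{O(1)}$, whose unique barycenter has a positive mass of at most $2^{-n^{1-o(1)}}$.*

*Proof.* Apply the construction to $y_1=1$ and $y_j=2y_{j+1}$ for $j<k$. Here $N=\Theta(k)$ and $U=2$, so $\Omega(k)\le n\le k^{1+o(1)}$ and $M\le k^{O(1)}$. The unique barycenter has mass $2^{1-k}/M$ at $\bar x_k$. $\square$

The exponent $1-o(1)$ is best possible. A unique barycenter comes from a vertex of LP (general), whose constraint matrix has entries in $\{0,1\}$ and $n|X|$ rows. By Cramer's rule and Hadamard's inequality, its positive masses are at least $2^{-O(n\log n)}/M$.

## 6 Concluding Remarks

For evenly weighted measures, a fixed ground set always gives linear programs of polynomial size. Unless the set is a chain, these programs still contain all of linear programming, with almost no growth in size for rational ground sets. In particular, an almost-linear-time, high-accuracy algorithm for averaging $2\times2$ images would yield one for the feasibility of general bounded linear programs. The parallel approach suggested in [8] cannot give exact barycenters of such images in polylogarithmic time with polynomially many processors, unless $\mathrm P=\mathrm{NC}$. These are worst-case statements, and they do not exclude practical speedups.

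Two questions remain open. First, we do not know whether the factor $2^{O(\sqrt{\log N})}$ in Theorem 1 can be made polylogarithmic. Second, our instances are highly degenerate, and each measure uses at most two points of $X$. It would be interesting to know whether barycenters on a fixed grid become easier after a small random perturbation of all masses.
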